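# A Short Proof of Asymptotic Normality for Convex M-Estimators, with Application to Relative Efficiency in Linear Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparisons of linear classifiers by asymptotic error rate rest on the central limit theorem for convex M-estimators. The standard proofs of this theorem first upgrade pointwise convergence of the criterion to uniform convergence. We give a proof that omits this step and inspects the criterion at only finitely many lattice points. The version of the theorem stated by Lee and Wang (2015) needs a correction, since an explicit convex loss satisfies their conditions and violates their conclusion. We add a Lindeberg condition, which holds whenever the loss has finite variance near the risk minimizer, and prove that it is necessary when the gradient has nonsingular covariance. For two normal classes with common covariance and equal proportions, we then derive their efficiencies for the support vector machine (SVM), its two variants and boosting from a single formula. Their formula for boosting with unequal proportions is also recovered.

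**Key words:** Asymptotic Normality; Classification; Convexity; Efficiency; Lindeberg Condition; M-Estimator; SVM

## 1 Introduction

Many classification rules are fitted by minimizing a convex loss. Lee and Wang (2015) compared such rules with linear discriminant analysis (LDA), extending the study of logistic regression in Efron (1975). Their Theorem 1 states that the fitted coefficients are asymptotically normal with sandwich covariance. Their efficiency formulas follow by evaluating this covariance for each loss in turn.

Limit theorems of this kind go back to Haberman (1989), Pollard (1991) and Niemiro (1992). The simplest proof we know is that of Hjort and Pollard (1993, Theorem 2.1), which has three steps:

1. The rescaled criterion is approximated by a quadratic at each fixed point.
2. The *convexity lemma* makes the approximation uniform on compact sets.
3. Convexity along rays turns the uniform approximation into closeness of the minimizers.

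The second step is a substantial result in itself. It is proved by a diagonal subsequence argument and Theorem 10.8 of Rockafellar (1970), or directly in Pollard (1991, Section 6). Later treatments, including Rocha et al. (2009) and Brunel (2025), also rely on it.

We show that the second step can be dropped without lengthening the third. If the minimizer were far from its expected position, a low sublevel set would contain a small cube at moderate distance from that position. This cube would contain a lattice point, at which the criterion is known to be high. The rescaling and the passage along a ray come from Hjort and Pollard (1993), and bounding a convex function on a cube by its vertex values is part of Pollard's direct proof. To our knowledge, the new element is moving the whole cube along the ray. This removes any need for a lower bound on the criterion between lattice points.

The statement of the theorem requires care. The conditions of Lee and Wang, adapted from Rocha et al. (2009), control the second moment of the gradient only at the risk minimizer. These conditions are not sufficient, so the theorem cannot be proved literally as printed. We add one condition, implied by the variance assumption of Hjort and Pollard, and show that it is also necessary when the gradient has nonsingular covariance. Under that nondegeneracy, our proof therefore covers every instance in which the printed conclusion is true. It also covers all the losses that Lee and Wang study in the normal setting.

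Section 2 sets out the framework. Section 3 gives the short proof and discusses the added condition. Section 4 derives the efficiency formulas, and Section 5 concludes. The Appendix contains two supplementary proofs, neither of which is used in the proof of asymptotic normality.

## 2 Background and Framework

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $Z=(X,Y)\in\mathbb R^p\times\{-1,1\}$. Write $\theta=(\beta_0,\beta')'\in\mathbb R^d$, where $d=p+1$, for the coefficients of the rule $\operatorname{sgn}(\beta_0+\beta'x)$.

### 2.1 Classification Methods

For a real-valued loss $\rho(z;\theta)$ that is convex in $\theta$, put
$$L_n(\theta)=\sum_{i=1}^n\rho(Z_i;\theta),\qquad L(\theta)=E\rho(Z;\theta).$$
The estimator $\hat\theta$ is any measurable choice of a minimizer of $L_n$, defined arbitrarily when there is none.

A *margin loss* has the form $\rho(z;\theta)=\ell(y(\beta_0+\beta'x))$. We call $\ell$ *regular* if it is convex and nonnegative, is differentiable at $0$ with $\ell'(0)<0$, and satisfies $\ell(s)\le Ce^{C|s|}$ for some $C$. All the losses in Section 4 are regular.

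### 2.2 Normal Distribution Setting

Two normal classes with common covariance and Mahalanobis distance $\Delta>0$ can be transformed affinely to the canonical setting
$$X\mid Y\sim N_p(Yme_1,I),\qquad m=\Delta/2,\qquad P(Y=\pm1)=\pi_\pm>0. \tag{1}$$
Here $W=YX$ is $N_p(me_1,I)$ and independent of $Y$. The Bayes rule has coefficients $\theta_B=(\omega,\Delta e_1')'$, where $\omega=\log(\pi_+/\pi_-)$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

### 2.3 Error Rates and Relative Efficiency

Let $\mathcal E(\theta)$ be the error rate of the rule $\theta$ minus the Bayes error. The asymptotic relative efficiency of a method to LDA is
$$\mathrm{ARE}=\lim_{n\to\infty}\frac{E\,\mathcal E(\hat\theta_{\rm LDA})}{E\,\mathcal E(\hat\theta)}.$$

Section 4 uses two results of Efron (1975) for setting (1). First,
$$\mathcal E(\theta_B+h)=\frac{\pi_+\phi(m+\omega/\Delta)}{2\Delta}\Big\{\big(h_0-\tfrac{\omega}{\Delta}h_1\big)^2+h_2^2+\dots+h_p^2\Big\}+O(\|h\|^3). \tag{2}$$
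For $h\sim N(0,\Sigma)$, denote the mean of the expression in braces by
$$Q(\Sigma)=\sigma_{00}-\frac{2\omega}{\Delta}\sigma_{01}+\frac{\omega^2}{\Delta^2}\sigma_{11}+\sigma_{22}+\dots+\sigma_{pp}.$$
Second, the maximum likelihood LDA coefficients satisfy $\sqrt n(\hat\theta_{\rm LDA}-\theta_B)\to_d N(0,\Sigma_{\rm LDA})$, with
$$\pi_+\pi_-Q(\Sigma_{\rm LDA})=1+m^2-(\pi_+-\pi_-)\omega+(2\pi_+\pi_-+\Delta^{-2})\omega^2+(p-1)(1+\Delta^2\pi_+\pi_-). \tag{3}$$
For equal proportions this gives $Q(\Sigma_{\rm LDA})=4p(1+m^2)$.

## 3 Asymptotic Distribution of Discriminant Coefficients

In this section the distribution of $Z$ and the convex loss $\rho$ are arbitrary. Lee and Wang assume the following.

- **C1.** $L$ has a unique minimizer $\theta^*\in\mathbb R^d$.
- **C2.** $L(\theta)$ is finite for every $\theta$.
- **C3.** Almost surely $\rho(Z;\cdot)$ is differentiable at $\theta^*$, with gradient $\psi=\psi(Z)$, and $G=E\psi\psi'$ is finite.
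- **C4.** $L$ is twice differentiable at $\theta^*$, with positive definite Hessian $H$.

Define the remainder
$$R(h)=\rho(Z;\theta^*+h)-\rho(Z;\theta^*)-\psi'h,$$
which is nonnegative by convexity. Taking expectations gives $h'E\psi\le L(\theta^*+h)-L(\theta^*)=O(\|h\|^2)$. Hence
$$E\psi=0,\qquad ER(h)=\tfrac12h'Hh+o(\|h\|^2). \tag{4}$$

The added condition says that rare large values contribute negligibly to this expectation. We write $E[\xi;A]$ for $E(\xi1_A)$.

- **C5.** For every $t\in\mathbb R^d$ and $\eta>0$, $\;nE\big[R(t/\sqrt n);\,R(t/\sqrt n)>\eta\big]\to0$.

**Theorem 1.** *Let $\rho$ be convex and satisfy C1–C5. Then $L_n$ has a minimizer with probability tending to one, and*
$$\sqrt n(\hat\theta-\theta^*)=-H^{-1}n^{-1/2}\sum_{i=1}^n\psi(Z_i)+o_P(1)\;\to_d\;N(0,H^{-1}GH^{-1}).$$

### 3.1 Proof by a Lattice Argument

For $\delta>0$, let $\Gamma_\delta=\frac{\delta}{2\sqrt d}\mathbb Z^d$.

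**Lemma 1.** *Let $f:\mathbb R^d\to\mathbb R$ be convex, $v\in\mathbb R^d$ and $a\in\mathbb R$. Suppose that*
$$\big|f(t)-a-\tfrac12\|t-v\|^2\big|<\tfrac12\delta^2\quad\text{for all } t\in\Gamma_\delta \text{ with } \|t-v\|\le4\delta.$$
*Then $f$ has a minimizer, and every minimizer lies within $6\delta$ of $v$.*

*Proof.* Take a closed lattice cube $C$ containing $v$ whose edges are two lattice spacings long. Its diameter is $\delta$. The convex set $S=\{f<a+\delta^2\}$ contains the vertices of $C$, and hence all of $C$.

Suppose that some $u\in S$ has $\|u-v\|\ge6\delta$, and put $\alpha=3\delta/\|u-v\|\le\frac12$. Then $S$ contains the cube $(1-\alpha)C+\alpha u$. Its edges are at least one spacing long, so it contains a lattice point $t$. It also contains $(1-\alpha)v+\alpha u$, which is at distance $3\delta$ from $v$. Therefore $2\delta\le\|t-v\|\le4\delta$, and $f(t)>a+2\delta^2-\frac12\delta^2$. This contradicts $t\in S$.

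Thus $S$ is nonempty and lies within $6\delta$ of $v$. Since $f$ is continuous, it attains its minimum there. ∎

*Proof of Theorem 1.* After a linear change of parameter we may assume $H=I$. Put $V_n=-n^{-1/2}\sum_i\psi(Z_i)$. The convex function
$$A_n(t)=L_n(\theta^*+t/\sqrt n)-L_n(\theta^*)$$
is minimized at $\sqrt n(\hat\theta-\theta^*)$ when a minimizer exists. It can be written as
$$A_n(t)=\tfrac12\|t-V_n\|^2-\tfrac12\|V_n\|^2+e_n(t),\qquad e_n(t)=\sum_iR_i(t/\sqrt n)-\tfrac12\|t\|^2.$$

Fix $t$ and abbreviate $R=R(t/\sqrt n)$. Split each $R_i$ at level $\eta$, and bound the lower part by its variance and the upper part by its mean. This gives
$$E\Big|\sum_iR_i-nER\Big|\le(\eta\,nER)^{1/2}+2nE[R;R>\eta].$$
By (4), $nER\to\frac12\|t\|^2$. Using C5 and then letting $\eta\downarrow0$, we get $e_n(t)\to_P0$.

Now fix $\delta,K>0$. Consider the event that $\|V_n\|\le K$ and that $|e_n(t)|<\frac12\delta^2$ at the finitely many $t\in\Gamma_\delta$ with $\|t\|\le K+4\delta$. Its probability is at least $1-\operatorname{tr}(G)/K^2-o(1)$. On this event, Lemma 1 with $v=V_n$ shows that a minimizer exists and that
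$$\|\sqrt n(\hat\theta-\theta^*)-V_n\|\le6\delta.$$
Since $K$ and $\delta$ are arbitrary, the expansion follows. The central limit theorem for $V_n$ completes the proof. ∎

The SVM and its variants add the penalty $\frac12n\lambda_n\|\beta\|^2$ to $L_n$. If $\lambda_n=o(n^{-1/2})$, this keeps $A_n$ convex and changes $e_n(t)$ by $o(1)$ for each $t$. The same proof therefore applies to the penalized estimators.

### 3.2 Role of the Lindeberg Condition

Since $E[R;R>\eta]\le ER^2/\eta$, C5 follows from the assumption $ER(h)^2=o(\|h\|^2)$ of Hjort and Pollard (1993).

C5 also holds if $\rho(Z;\theta)-\rho(Z;\theta^*)$ has finite variance for all $\theta$ near $\theta^*$. Indeed, $R(st)/s$ decreases to $0$ as $s\downarrow0$, so dominated convergence gives $ER(st)^2=o(s^2)$. This is the monotonicity argument of Niemiro (1992), and it covers his assumption that subgradients are square integrable near $\theta^*$.

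Conditions C1–C4 alone do not suffice.

**Example.** Let $X$ have density $3x^2$ on $(0,1)$, and let $Y$ be an independent fair sign. Take the convex loss
$$\rho(z;\theta)=(\beta_0-x)^2+(\beta_1-y)^2+x^{-2}(|\beta_1|-x)_+.$$
The risk is finite everywhere. For $|\beta_1|\le1$ it equals $(\beta_0-\frac34)^2+\frac52\beta_1^2$ plus a constant. Thus C1–C4 hold with
$$\theta^*=(\tfrac34,0)',\qquad H=\operatorname{diag}(2,5),\qquad G=\operatorname{diag}(4\operatorname{Var}X,\,4).$$
The sandwich variance for $\sqrt n\hat\beta_1$ is therefore $4/25$.

However, $P(\min_iX_i\le n^{-2/5})\le n^{-1/5}$ and $P(|\bar Y|\ge n^{-2/5})\le n^{-1/5}$. Outside these two events, the third term of the loss vanishes at $\beta_1=\bar Y$ for every observation, so $\hat\beta_1=\bar Y$. Hence $\sqrt n\hat\beta_1\to_dN(0,1)$.

When $G$ is nonsingular, no weaker addition to C1–C4 is possible.

**Theorem 2.** *Let $\rho$ be convex and satisfy C1–C4 with $G$ nonsingular. If $L_n$ has a minimizer with probability tending to one and $\sqrt n(\hat\theta-\theta^*)\to_dN(0,H^{-1}GH^{-1})$, then C5 holds.*

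The proof is in the Appendix. Theorem 1 allows singular $G$, but we make no claim of necessity in that case.

## 4 Relative Efficiency under Normal Setting

Throughout this section, setting (1) holds, the loss is a regular margin loss, and any penalty has $\lambda_n=o(n^{-1/2})$. The loss then has finite variance at every $\theta$, so C2 and C5 are automatic. The next lemma, proved in the Appendix, passes from limit laws to expected error rates.

**Lemma 2.** *If C1–C4 hold with $\theta^*=c\,\theta_B$ for some $c>0$, then*
$$\mathrm{ARE}=\frac{Q(\Sigma_{\rm LDA})}{Q(c^{-2}H^{-1}GH^{-1})}.$$

### 4.1 A Formula for Equal Proportions

**Theorem 3.** *Assume (1) with $\pi_+=\pi_-$, and let $\ell$ be regular. For $U\sim N(m,1)$, the function $b\mapsto E\ell(bU)$ has a unique minimizer $b$, which is positive. With $w=-\ell'(bU)$,*
$$\mathrm{ARE}=\Big(1+\frac{\Delta^2}{4}\Big)\frac{(Ew)^2}{Ew^2}. \tag{5}$$

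The ratio in (5) has a counterpart for smooth losses in the proportional high-dimensional regime (Mai and Liao 2019, Theorem 1). Here $p$ is fixed, and the loss may have corners.

*Proof.* Since $\ell(s)\ge|\ell'(0)|\max(-s,0)$, the convex function $b\mapsto E\ell(bU)$ tends to infinity in both directions. Its slope at $0$ is $m\ell'(0)<0$, so it has a minimizer $b>0$.

Put $r(\mu,\sigma)=E\ell(\mu+\sigma N)$, where $N$ is standard normal. For $\sigma>0$ this function is smooth and satisfies the heat equation $r_\sigma=\sigma r_{\mu\mu}$. The margin is $Y\beta_0+\beta'W$, so
$$L(\theta)=\tfrac12r(m\beta_1+\beta_0,\|\beta\|)+\tfrac12r(m\beta_1-\beta_0,\|\beta\|).$$
This is even in each coordinate other than $\beta_1$. Hence $\theta^*=(0,be_1')'$ is a stationary point, and the Hessian there is diagonal.

Evaluate derivatives of $r$ at $(mb,b)$. Then $H_{00}=r_{\mu\mu}$, and $H_{jj}=r_\sigma/b$ for $j\ge2$. These are equal by the heat equation. Stationarity in $\beta_1$ reads $mr_\mu+r_\sigma=0$, and $r_\mu=-Ew$. Therefore
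$$H_{jj}=mEw/b\qquad(j\ne1).$$

To check positivity, let $\gamma$ be the density of $bU$. Differentiating the normal density and integrating by parts twice gives
$$H_{00}=\int\gamma(s)\,d\ell'(s),\qquad H_{11}=b^{-2}\int s^2\gamma(s)\,d\ell'(s).$$
The measure $d\ell'$ is nonzero, because $\ell\ge0$ and $\ell'(0)<0$, and it has no atom at $0$. So $H$ is positive definite. By convexity, $\theta^*$ is the unique minimizer of $L$, and $b$ is unique.

Take $U=W_1$. Since $\ell$ is differentiable off a countable set, C3 holds with $\psi=-w\,(Y,W')'$. The variables $Y,W_2,\dots,W_p$ have mean zero and variance one, and are independent of each other and of $U$. Thus $G$ is diagonal, with $G_{jj}=Ew^2$ for $j\ne1$.

Finally, $\theta^*=c\,\theta_B$ with $c=b/(2m)$, and $\omega=0$. So $Q(c^{-2}H^{-1}GH^{-1})=4p\,Ew^2/(Ew)^2$, and Lemma 2 with (3) gives (5). ∎

### 4.2 Support Vector Machine and Its Variants

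Write $U=m+N$ and $a=1/b-m$, so that $1-bU=b(a-N)$. The equation defining $b$ becomes
$$E[w(m+N)]=0. \tag{6}$$
Neither (5) nor (6) changes when $w$ is multiplied by a positive constant.

For the hinge loss $(1-s)_+$, we have $w=1\{N<a\}$. Equation (6) is $m\Phi(a)=\phi(a)$, and
$$\mathrm{ARE}_{\rm SVM}=(1+m^2)\Phi(a).$$

The Huberized loss with bending constant $k<1$ vanishes for $s\ge1$ and has $-\ell'(s)=2\{(1-s)_+-(k-s)_+\}$. We may therefore take
$$w=(a-N)_+-(a_k-N)_+,\qquad a_k=ka-(1-k)m.$$
Put $\Theta(x)=E(x-N)_+=x\Phi(x)+\phi(x)$ and $D=\Phi(a)-\Phi(a_k)$. Since $E[N(x-N)_+]=-\Phi(x)$, equation (6) is
$$mEw=m\{\Theta(a)-\Theta(a_k)\}=D.$$
Next take expectations in the identity $w^2=w(a-N)-(a-a_k)(a_k-N)_+$. By (6) and $a-a_k=(1-k)(a+m)$,
$$Ew^2=(a+m)\{Ew-(1-k)\Theta(a_k)\}.$$
Hence
$$\mathrm{ARE}_{\rm HSVM}=\frac{(1+m^2)D^2}{m(a+m)\{D-m(1-k)\Theta(a_k)\}}.$$

The smooth SVM, with loss $(1-s)_+^2$, is the same calculation with all terms in $a_k$ omitted. Then $m\Theta(a)=\Phi(a)$, and
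$$\mathrm{ARE}_{\rm SSVM}=\frac{(1+m^2)\Phi(a)}{m(a+m)}.$$
With $m=\Delta/2$, these are the three formulas of Lee and Wang.

### 4.3 Boosting

For $\ell(s)=e^{-s}$, we have $E\ell(bU)=e^{b^2/2-bm}$, so $b=m$. Then $Ew=e^{-m^2/2}$ and $Ew^2=1$, and for equal proportions
$$\mathrm{ARE}_{\rm boost}=(1+m^2)e^{-m^2}.$$

For arbitrary proportions, the risk factors as
$$L(\theta)=(\pi_+e^{-\beta_0}+\pi_-e^{\beta_0})\,e^{\|\beta\|^2/2-m\beta_1}.$$
Thus $\theta^*=\theta_B/2$ and $H=2\sqrt{\pi_+\pi_-}\,e^{-m^2/2}I$.

Since $2(\beta_0^*+\beta^{*\prime}x)$ is the log odds, multiplying the joint density at $(x,y)$ by $e^{-2y(\beta_0^*+\beta^{*\prime}x)}$ gives the joint density at $(x,-y)$. Hence $G=E[(1,X')'(1,X')]$, and Lemma 2 yields
$$\mathrm{ARE}_{\rm boost}=\frac{\pi_+\pi_-Q(\Sigma_{\rm LDA})}{e^{m^2}\{p-(\pi_+-\pi_-)\omega+(\frac14+\Delta^{-2})\omega^2\}}.$$
The numerator is given by (3). This is the formula of Lee and Wang for unequal proportions.

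## 5 Conclusion

Under C1–C5, asymptotic normality of a convex M-estimator follows from a weak law at finitely many points and one observation about cubes. It requires no uniform convergence and no preliminary consistency or tightness argument for the estimator. Lemma 1 uses only continuity and convexity of sublevel sets, so it also applies to continuous quasi-convex criteria.

Condition C5 cannot be weakened when $G$ is nonsingular. It holds for regular margin losses in the normal setting, so the correction leaves the efficiency comparisons of Lee and Wang intact. For equal proportions, those comparisons reduce to the first two moments of the derivative of the loss.

## Appendix

### Convergence of Expected Error Rates

*Proof of Lemma 2.* Put $T_n=\sqrt n(\hat\theta-\theta^*)$, with $\|T_n\|=\infty$ if no minimizer exists. The error rate is unchanged by positive scaling of $\theta$. By (2) and Theorem 1, $n\mathcal E(\hat\theta)$ converges in distribution to a variable whose mean is the constant in (2) times $Q(c^{-2}H^{-1}GH^{-1})$. Moreover, $n\mathcal E(\hat\theta)\le C\min(n,\|T_n\|^2)$. Here and below, $C$ denotes constants independent of $n$ and $\delta$.

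It suffices to show, for some $\varepsilon>0$ and all large $n$, that
$$P(\|T_n\|>6\delta)\le C\delta^{-4}\qquad(1\le\delta\le\varepsilon\sqrt n). \tag{7}$$
Indeed, (7) and monotonicity give $P(\min(\sqrt n,\|T_n\|)>x)\le Cx^{-4}$ for all $x\ge6$. This makes $n\mathcal E(\hat\theta)$ uniformly integrable.

Take coordinates with $H=I$, and let $\|t\|\le4\delta$. If $\varepsilon$ is small and $n$ is large, (4) shows that $EA_n(t)$ is within $\delta^2/4$ of $\frac12\|t\|^2$. This remains true with the penalty, which contributes $o(1)\delta$.

The random part of $A_n(t)$ is a sum of independent terms bounded by $4\delta n^{-1/2}M(Z_i)$, where $M(Z)$ is the Lipschitz constant of $\rho(Z;\cdot)$ on a fixed ball about $\theta^*$. All moments of $M(Z)$ are finite, because $\ell'$ grows at most exponentially and $X$ has normal tails. So the fourth central moment of $A_n(t)$ is at most $C\delta^4$, and
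$$P\big(|A_n(t)-\tfrac12\|t\|^2|\ge\tfrac12\delta^2\big)\le C\delta^{-4}.$$
The number of points of $\Gamma_\delta$ with $\|t\|\le4\delta$ depends only on $d$. A union bound and Lemma 1 with $v=0$ and $a=0$ give (7).

The LDA coefficients are a function of finitely many sample averages, smooth near the population values. Each average has fourth central moment $O(n^{-2})$, so (7) holds for LDA as well. Taking the ratio of the two limits proves the lemma. ∎

### Necessity of the Lindeberg Condition

We use two facts about finite convex functions on $\mathbb R^d$ (Rockafellar 1970, Theorems 10.8 and 10.9). A sequence converging to a finite convex function on a dense set converges to it uniformly on compact sets. A pointwise bounded sequence has a subsequence converging to a finite convex function.

If C5 fails, part of the curvature of $L$ comes from rare observations. We show that samples missing those observations give the estimator a heavier tail than the sandwich law allows.

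*Proof of Theorem 2.* Take coordinates with $G=I$. Let $\kappa>0$ be the smallest eigenvalue of $H$, and put $q(t)=\frac12t'Ht$ and $r_k(t)=R(t/\sqrt k)$. By (4), $kEr_k(t)\to q(t)$.

Suppose that C5 fails. Then for some $t_0$ and $b_0>0$, the quantity $kE[r_k(t_0);r_k(t_0)>b_0]$ stays bounded away from zero along a subsequence. All limits in $k$ are taken along this subsequence, thinned as needed.

*Step 1: separating the rare observations.* Enumerate $\mathbb Q^d$ as $t_1,t_2,\dots$. By Markov's inequality, choose $b_j$ for $j\ge1$ so that $kP(r_k(t_j)>b_j)\le2^{-j}$ for all $k$. Let $B_k$ be the set of observations with $r_k(t_j)>b_j$ for some $j\ge0$. Then $kP(B_k)\le K$ for some finite $K$.

After thinning,
$$kE[r_k(t);B_k^c]\to f(t),\qquad kE[r_k(t);B_k]\to g(t).$$
The limits are nonnegative convex functions vanishing at $0$, with $f+g=q$ and $g(t_0)>0$. In particular, $g$ is unbounded.

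*Step 2: the function $f$ has a small slope somewhere.* Choose an ellipsoid $\{q\le a\}$ on which the maximum of $g$ exceeds $2K/\kappa$. Let $t^*$ attain this maximum, and put $z=Ht^*$. Take subgradients $v$ of $f$ and $y$ of $g$ at $t^*$. Their sum is a subgradient of $q$, so $v+y=z$.

On the ellipsoid, $y'(t-t^*)\le g(t)-g(t^*)\le0$. Also $y't^*\ge g(t^*)>0$. Thus $y$ is a nonzero outer normal to the ellipsoid, and $y=\alpha z$ with $\alpha>0$. Since $v't^*\ge f(t^*)\ge0$, we have $\alpha\le1$. Consequently
$$\|z\|^2-\|v\|^2\ge\alpha\|z\|^2\ge\kappa\alpha\,z't^*\ge\kappa g(t^*)>2K.$$
We can therefore choose $\varepsilon>0$ and $0<\tau<\|z\|$ such that $u=v+\varepsilon Hz$ satisfies
$$\tau^2>\|u\|^2+2K. \tag{8}$$

Put $h(t)=f(t)-u't$. On the compact set $\mathcal D=\{t:\|Ht\|\le\tau\}$,
$$h(t)-h(t^*)\ge\varepsilon z'(z-Ht)\ge\varepsilon\|z\|(\|z\|-\tau)>0.$$
It follows that there are $J$ and $\eta>0$ such that no convex function within $2\eta$ of $h$ at $t_1,\dots,t_J$ has a minimizer in $\mathcal D$. Otherwise, a sequence of exceptions would converge to $h$ on $\mathbb Q^d$ but not uniformly on $\mathcal D\cup\{t^*\}$.

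*Step 3: samples without rare observations.* Fix a positive integer $c$, and let $n=ck$. Put $V_n=-n^{-1/2}\sum_i\psi(Z_i)$ and $F_k(t)=c^{-1}\sum_{i\le n}r_{k,i}(t)$. Then
$$c^{-1}\{L_n(\theta^*+t/\sqrt k)-L_n(\theta^*)\}=F_k(t)-c^{-1/2}V_n't. \tag{9}$$

Let $N_k$ count the observations in $B_k$, so that $\liminf_kP(N_k=0)\ge e^{-cK}$. Given $N_k=0$, the observations are independent with law $P(\,\cdot\mid B_k^c)$. The conditional mean of $F_k(t_j)$ tends to $f(t_j)$, and its conditional variance is at most $b_j/c$ times that mean. By Chebyshev's inequality, for all large $c$,
$$\liminf_kP\Big(N_k=0,\ \max_{1\le j\le J}|F_k(t_j)-f(t_j)|\le\eta/2\Big)\ge\tfrac12e^{-cK}. \tag{10}$$

The vector $S_k=(N_k,F_k(t_1),\dots,F_k(t_J))$ has nonnegative entries with bounded means, so it is tight. It is also asymptotically independent of $V_n$. To see this, let $\xi$ and $\zeta$ be the contributions of one observation to fixed linear combinations of $V_n$ and $S_k$. Then $E|\xi|=O(k^{-1/2})$ and $E|\zeta|=O(1/k)$, and C3 gives $P(|\xi|>s)=o(1/k)$ for each $s>0$. Writing each exponential as $1+(e^{i\,\cdot}-1)$ gives
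$$|Ee^{i(\xi+\zeta)}-Ee^{i\xi}Ee^{i\zeta}|\le sE|\zeta|+4P(|\xi|>s)+E|\xi|\,E|\zeta|.$$
Since $s$ is arbitrary, the left side is $o(1/k)$. The $n$th powers of the two terms thus differ by $o(1)$. Every joint subsequential limit of $(V_n,S_k)$ therefore has independent components, the first being $V\sim N(0,I)$.

*Step 4: comparing tails.* Let $O$ be an open ball centered at $u$ on which $|(x-u)'t_j|<\eta$ for $1\le j\le J$. Suppose that $c^{-1/2}V_n\in O$ and $\max_{1\le j\le J}|F_k(t_j)-f(t_j)|<\eta$. By Step 2, the function (9) then has no minimizer in $\mathcal D$. So either $L_n$ has no minimizer, or $\|\sqrt nH(\hat\theta-\theta^*)\|>\tau\sqrt c$.

By hypothesis, the first alternative has vanishing probability, and $\sqrt nH(\hat\theta-\theta^*)\to_dV$. The portmanteau theorem, (10) and asymptotic independence now give, for all large $c$,
$$P(\|V\|>\tau\sqrt c)\ge\tfrac12e^{-cK}P(V\in\sqrt c\,O).$$
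As $c\to\infty$, the left side is $\exp\{-c\tau^2/2+o(c)\}$. The set $\sqrt c\,O$ eventually contains the unit ball about $\sqrt c\,u$, so the right side is at least $\exp\{-c(K+\|u\|^2/2)-o(c)\}$. This contradicts (8). ∎

## References

Brunel, V.-E. (2025). Asymptotics of constrained M-estimation under convexity, arXiv:2511.04612.

Efron, B. (1975). The efficiency of logistic regression compared to normal discriminant analysis, *Journal of the American Statistical Association* **70**: 892–898.

Haberman, S. J. (1989). Concavity and estimation, *The Annals of Statistics* **17**: 1631–1661.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes, Technical report, arXiv:1107.3806.

Lee, Y. and Wang, R. (2015). Does modeling lead to more accurate classification?: A study of relative efficiency in linear classification, *Journal of Multivariate Analysis* **133**: 232–250. Statements and numbering are quoted from the authors' manuscript.

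Mai, X. and Liao, Z. (2019). High dimensional classification via regularized and unregularized empirical risk minimization: Precise error and optimal loss, arXiv:1905.13742.

Niemiro, W. (1992). Asymptotics for M-estimators defined by convex minimization, *The Annals of Statistics* **20**: 1514–1533.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators, *Econometric Theory* **7**: 186–199.

Rocha, G., Wang, X. and Yu, B. (2009). Asymptotic distribution and sparsistency for $\ell_1$ penalized parametric M-estimators, with applications to linear SVM and logistic regression, arXiv:0908.1940.

Rockafellar, R. T. (1970). *Convex Analysis*, Princeton University Press.
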